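# The Exact Convergence Threshold of Directional Clustering through Matrix Factorisation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies Blumensath's algorithm for directional clustering, in which a thresholded gradient step on the cluster weights alternates with a least squares fit of the centres. The existing convergence theorem works with step size 1/4, gives no rate, and allows features to change cluster, or clusters to fall empty, infinitely often. We show that neither event can recur indefinitely at any constant step size up to and including 1/2. For every data set, the number of reassignments is bounded independently of the initialisation, and centres and weights converge at a linear rate that we determine exactly. No margin or non-degeneracy condition is needed. The value 1/2 is optimal: above it, the assignment can oscillate for ever on an open set of inputs. The original assertion that the limit consists of leading singular vectors needs a further hypothesis. We prove it for all non-negative data and starts, and for almost every data matrix from all rational starts at once.**

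***Index Terms*—Clustering, Iterative Hard Thresholding, matrix factorisation, finite identification, linear convergence**

## I. Introduction

In many clustering tasks only the direction of a feature vector is informative. Time series from functional brain imaging [1] and word counts of documents [2] are typical examples. It is then natural to model each column $x_1,\dots,x_N$ of a data matrix $X\in\mathbb R^{M\times N}$ as a noisy multiple of one of $K$ centres. With the centres collected in $D\in\mathbb R^{M\times K}$ and the multipliers in $S\in\mathbb R^{K\times N}$, the task becomes

$$\min_{D,S}\|X-DS\|_F^2\quad:\quad\text{each column of $S$ has at most one non-zero entry.}\tag{1}$$

Blumensath [1] proposed to attack (1) by repeating a gradient step in $S$, a hard thresholding of the columns of $S$ and a least squares update of $D$. We find the largest step size up to which this method converges on all inputs, and we describe how it converges.

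### A. Relationship to the original convergence theorem

The main result of [1], Theorem 8 there, states that either the residual tends to zero, or each row of $S$ converges to a leading right singular vector of the features in its cluster. Its step size is 1/4 whenever the assignment changes. The proof has three cases: the assignment settles, it changes infinitely often, or empty clusters appear infinitely often. We strengthen this theorem in four ways.

1. The second and third cases never occur. The number of iterations that change the assignment has a bound that is uniform over all initialisations.
2. Both factors always converge, also when the residual tends to zero, and the rate is linear and known exactly.
3. The step size can be as large as 1/2, and no larger constant is possible.
4. The word "leading" is not correct without a hypothesis (Section IV-B). We establish it for non-negative data and for generic data.

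### B. Relationship to k-means type methods

Spherical k-means [2], K-EVD [3] and the alternating method of [4] compute optimal centres for the current partition. Their cost is a function of the partition, so strict descent forces termination. This argument is not available here. The weights carry a memory of earlier iterations, and descent alone does not prevent a partition from recurring at ever lower cost.

### C. Relationship to general convergence theory

The Kurdyka–Łojasiewicz inequality gives whole-sequence convergence for proximal alternating methods [5], for dictionary learning [6] and for recent algorithms with orthogonality constraints [7], [8]. Linear rates follow when its exponent is 1/2 [9]. Convergence, however, only fixes the label of a feature whose limiting weight is non-zero.

The identification results closest to ours share this limitation. Alcantara and Lee [10] show that convergent hard thresholding iterates eventually remain in the *union* of the sparse subspaces that contain the limit. Shams Solari [11] obtains a constant sign pattern for thresholded power iterations under a strict margin. Xia, Tao and Yin [12] dispense with non-degeneracy by adding a selection rule. Our result concerns the unmodified iteration, with both factors changing, and it includes features whose weights tend to zero.

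Saddle avoidance theorems such as [13] do not settle item 4. They need a smooth, locally invertible update, and hard assignment is not of this kind. We use an algebraic argument instead.

## II. The algorithm

Throughout, the features are non-zero and $K\le N$. They need not have unit length.

### A. Updating the centres, the weights and the assignment

Weights lie in $\mathbb K=\mathbb R$ (the *line rule*, which corresponds to (1) and to the majorisation argument of [1]) or in $\mathbb K=[0,\infty)$ (the *half-line rule*, which corresponds to the model that motivates [1]). Both rules are treated together. Let $\pi$ be the nearest point map from $\mathbb R$ to $\mathbb K$. Let $\mathcal S$ be the set of $K\times N$ matrices over $\mathbb K$ with at most one non-zero entry per column. Cluster $k$ is the support of row $k$, and a feature with a zero column is *unassigned*.

Suppose that $T\in\mathcal S$ has rows $t_k^T$ with $Xt_k\ne0$. The least squares centres are $Xt_k/\|t_k\|^2$. Scaling them to unit length, and compensating in the weights, gives

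$$d_k=\frac{Xt_k}{\|Xt_k\|},\qquad S=\Phi T,\qquad \Phi=\operatorname{diag}\left(\frac{\|Xt_k\|}{\|t_k\|^2}\right).\tag{2}$$

We call such a pair $(D,S)$ a *state*. From the state $(D_n,S_n)$ the algorithm computes

$$W_n=S_n+\mu_nD_n^T(X-D_nS_n),\qquad T_n=P(W_n).\tag{3}$$

The map $P$ applies $\pi$ to every entry and keeps one entry of largest modulus in each column. A tie that involves the feature's current cluster is decided in favour of that cluster. Thus $T_n$ is a nearest point to $W_n$ in $\mathcal S$.

If a row of $T_n$ has $Xt_k=0$, as an empty row does, a *repair* is needed. As in [1], the cluster is restarted from a feature. To be precise, attach the unassigned features to arbitrary clusters with weight zero. Give each cluster without members a feature, with weight zero, from a cluster that has at least two. Then replace each row with $Xt_k=0$ by the indicator of one of its members, and apply (2).

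The resulting state has cost at most $\|X-D_nT_n\|_F^2$. Indeed, singletons are fitted exactly, a row with $Xt_k=0$ fits its members no better than zero does, and the other rows are refitted by least squares. Theorem 6 holds for any repair that satisfies this cost bound.

### B. Algorithm

```
1) INPUT: X, K and a state (D_0, S_0)
2) for n = 0, 1, 2, ...
   a) compute W_n and T_n by (3)
   b) repair if necessary
   c) compute the state (D_{n+1}, S_{n+1}) by (2)
```

This is the variant analysed in [1, Section III].

### C. Choice of the step size

A feature *moves* from $k$ to $j\ne k$ in step $n$ if it has a weight $s\neq0$ in row $k$ of $S_n$ and a weight $t\ne0$ in row $j$ of $T_n$. Let $\kappa_n\in[0,1]$ be the maximum of $0$ and the numbers $-\operatorname{sgn}(st)\langle d_j,d_k\rangle$ over these moves, with centres taken from $D_n$. Fix $0<\eta\le1/2$. The step sizes are *admissible* if, for every $n$,

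$$\mu_n\ge\eta\qquad\text{and}\qquad\Big[\ \mu_n\le\tfrac12\quad\text{or}\quad\mu_n(1+\kappa_n)\le1-\eta\ \Big].\tag{4}$$

For suitable $\eta$, this covers every constant step in $(0,1/2]$. It also covers the line search of [1], which uses a fixed trial value below 1 and reverts to 1/4 if the assignment changes. In both alternatives of (4),

$$\eta\le\mu_n\le1-\eta,\qquad\mu_n\kappa_n\le1-\mu_n.\tag{5}$$

## III. Convergence and the nature of the limit

### A. Notation

- Matrix norms and inner products are those of Frobenius, and $e_k$ is a coordinate vector.
- $G=X^TX$. For a set $\mathcal C$ of features, $X_{\mathcal C}$ is the corresponding submatrix and $G_{\mathcal C}=X_{\mathcal C}^TX_{\mathcal C}$. A vector supported in $\mathcal C$ is identified with its restriction to $\mathcal C$.
- $\mathcal E$ is the finite set of all positive eigenvalues of all the $G_{\mathcal C}$.
- $f_n=\|X-D_nS_n\|^2$, $\delta_n=f_n-f_{n+1}$ and $\Delta_n=T_n-S_n$.
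- The rows of $S_n$ are $(s_k^n)^T$. We put $\lambda_k^n=\|s_k^n\|^2$ and $\Lambda_n=\operatorname{diag}(\lambda_k^n)$. The index $n$ is dropped within a single step.
- $\Pi_n$ sets to zero all entries outside the support of $T_n$.
- The *pattern* of $S_n$ is its matrix of signs in $\{-1,0,1\}$. A change to or from zero counts as a change of sign.
- Positive constants $c$, $C$ and those implied by $O(\cdot)$ depend only on $X$, $K$ and $\eta$, unless stated otherwise.

By (2), every state satisfies

$$\lambda_k=\|Xs_k\|=\frac{s_k^TGs_k}{\|s_k\|^2},\qquad D=XS^T\Lambda^{-1},\qquad f=\|X\|^2-\sum_k\lambda_k.\tag{6}$$

In particular $S_n$, $W_n$, $T_n$ and the residuals are bounded by $C$. Define the self-adjoint operator

$$\mathcal B_nU=U+\mu_n\Lambda_n^{-1}UG-\mu_nD_n^TD_nU.\tag{7}$$

Then $W_n=\mathcal B_nS_n$ and $T_n=\Pi_n\mathcal B_nS_n$. If $\Pi$ restricts to a set with at most one position per column and $\Pi U=U$, then, the centres being unit vectors,

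$$\Pi\mathcal B_nU=(1-\mu_n)U+\mu_n\Pi(\Lambda_n^{-1}UG).\tag{8}$$

### B. Summary of main results

Lemmas 1–5 show that the cost controls the motion of the iterates. For $\mu<1/2$, sufficient descent only needs a sharper constant in the majorisation of [1], [14]. At $\mu=1/2$ that majorisation degenerates, and Lemma 1 supplies the missing estimate.

Theorem 6 is the main result. It bounds the number of pattern changes and gives the limit and the exact rate, for all data and all admissible steps. Theorems 7 and 9 show when the limiting singular vectors are the leading ones. Theorem 10, in Section IV, shows that the range of step sizes is optimal.

### C. Convergence, preliminary results

Step sizes are admissible for the rest of Section III. Consider a feature $x$ that moves from $k$ to $j$, with weights $s$ and $t$. Let $\rho=\langle d_j,d_k\rangle$, and let $u$ be its entry in row $k$ of $W_n$. Then

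$$u=(1-\mu)s+\mu\langle d_k,x\rangle,\qquad t=\mu\langle d_j,x\rangle-\mu\rho s,\qquad|t|>\operatorname{sgn}(s)u.\tag{9}$$

The inequality is strict because of the tie rule.

Say that a matrix $E$ *conforms* to step $n$ if two conditions hold. For each moving feature $i$, its column $E_i$ equals $\beta_i\operatorname{sgn}(t)e_j-\alpha_i\operatorname{sgn}(s)e_k$ with $\alpha_i,\beta_i\ge0$. Every other column has at most one non-zero entry. The matrix $\Delta_n$ is an example. Put

$$\nu(E)^2=\sum_{i\text{ moving}}(\alpha_i-\beta_i)^2+\sum_{\text{other }i}\|E_i\|^2 .$$

**Lemma 1.** *Every move satisfies*

$$\operatorname{sgn}(t)\langle d_j,x\rangle>\operatorname{sgn}(s)\langle d_k,x\rangle.\tag{10}$$

*Every matrix $E$ that conforms to step $n$ satisfies*

$$\|E\|\le C\big(\nu(E)+\|XE^T\|\big),\qquad\langle\mathcal B_nE,E\rangle\ge c\|E\|^2.\tag{11}$$

*Proof:* By (9), $\mu$ times the difference of the two sides of (10) exceeds $(1-\mu-\mu\kappa)|s|$. This is non-negative by (5).

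For a moving feature $i$, let $Q_i$ have column $i$ equal to $\operatorname{sgn}(t)e_j-\operatorname{sgn}(s)e_k$ and all other columns zero. By (10), $\langle D,XQ_i^T\rangle>0$, so the convex hull of the matrices $XQ_i^T$ does not contain zero. For given $X$ and $K$, only finitely many such families exist. Hence the hull is at distance at least $c$ from zero.

Now $E=\sum_i\alpha_iQ_i+E'$ with $\|E'\|=\nu(E)$. Therefore $c\sum_i\alpha_i\le\|XE^T\|+\|X\|\nu(E)$, which gives the first bound in (11).

For the second bound, (7) and $\lambda_k\le\|X\|^2$ give

$$\langle\mathcal B_nE,E\rangle\ge\sum_i\big(\|E_i\|^2-\mu\|DE_i\|^2\big)+\frac{\mu\|XE^T\|^2}{\|X\|^2}.$$

A moving column contributes at least $(1-\mu)(\alpha_i^2+\beta_i^2)-2\mu\kappa\alpha_i\beta_i\ge(1-\mu)(\alpha_i-\beta_i)^2$. Any other column contributes $(1-\mu)\|E_i\|^2$. The sum is thus at least $\eta\,\nu(E)^2$, and the first bound completes the proof. ■

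**Lemma 2.** *In every step $\delta_n\ge0$, and*

$$\nu(\Delta_n)^2\le C\delta_n,\qquad\sum_{\text{moves}}(s^2+t^2)\le C\sqrt{\delta_n}.\tag{12}$$

*Proof:* Let $z$, $w$ and $z'$ be the columns of $S_n$, $W_n$ and $T_n$ for a feature $x$. With $r=x-Dz$ we have $w-z=\mu D^Tr$. Replacing $z$ by $z'$ lowers the cost of this feature by

$$\gamma=\frac2\mu\langle w-z,z'-z\rangle-\|D(z'-z)\|^2 .$$

Repair and refitting do not raise the cost, so $\delta_n$ is at least the sum of these gains.

If the feature does not move, then $\|D(z'-z)\|=\|z'-z\|$. Since $\|w-z'\|\le\|w-z\|$, we get $\gamma\ge(1/\mu-1)\|z'-z\|^2\ge\eta\|z'-z\|^2$.

If it moves, put $g=s^2+t^2-2su$. By (9), $g\ge(|s|-|t|)^2$. Direct calculation gives

$$\gamma=g/\mu+(1/\mu-1)(s^2+t^2)+2\rho st.$$

When $\mu(1+\kappa)\le1-\eta$, this is at least $\eta(s^2+t^2)$. When $\mu\le1/2$, it is at least $g+\|sd_k+td_j\|^2$. In the latter case we use the identity

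$$s^2+t^2=2\mu\langle sd_k+td_j,r\rangle+g-2(t^2-s^2),$$

which follows from $u-s=\mu\langle d_k,r\rangle$ and $t=\mu\langle d_j,r\rangle$. As $s$, $t$, $r$ and $\gamma$ are bounded, each term on the right is $O(\sqrt\gamma)$.

In both cases $(|s|-|t|)^2\le C\gamma$ and $s^2+t^2\le C\sqrt\gamma$. Summing over the features proves (12). ■

We shall twice need a standard property of Rayleigh quotients. For a self-adjoint $A$, a unit vector $v$ and any real $\theta$,

$$\operatorname{dist}\big(\langle Av,v\rangle,\operatorname{spec}A\big)\le C_A\|Av-\theta v\|^2.\tag{13}$$

To see this, let $a$ be an eigenvalue nearest to $\theta$, and let $\omega$ be the least gap between distinct eigenvalues. Each eigenvalue $a'$ satisfies $|a'-a|\le|a'-a|^2/\omega\le4|a'-\theta|^2/\omega$. Average this with the squared eigen-coordinates of $v$ as weights. If $A$ has a single eigenvalue, (13) is trivial.

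**Lemma 3.** *There is a $\delta_*>0$, depending only on $X$, $K$ and $\eta$, with the following properties. Call step $n$ quiet if $\delta_n\le\delta_*$. A quiet step needs no repair, has $\lambda_k^n\ge c$ for all $k$, and satisfies*

$$\|\Delta_n\|+\|\Phi_n-I\|\le C\sqrt{\delta_n},\qquad\operatorname{dist}(\lambda_k^{n+1},\mathcal E)\le C\delta_n,\tag{14}$$

*where $S_{n+1}=\Phi_nT_n$. For each interval of consecutive quiet steps there is one diagonal matrix $\bar\Lambda$, with diagonal entries in $\mathcal E$, such that throughout the interval*

$$\|\Lambda_n-\bar\Lambda\|\le C\sqrt{\delta_n}.\tag{15}$$

*Proof:* For a set $\mathcal C$ of features, the unit vectors $d=\sum_{i\in\mathcal C}a_ix_i$ with $a_i\in\mathbb K$ form a compact set. On this set $\max_{i\in\mathcal C}|\pi(\langle x_i,d\rangle)|$ is positive, because $\sum_ia_i\langle x_i,d\rangle=1$. It is therefore at least some $c_0>0$, uniformly in $\mathcal C$.

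Consequently cluster $k$ contains a feature with $|\pi(\langle x_i,d_k\rangle)|\ge c_0$. If its weight is $s$, its column in $T_n$ has norm at least

$$|\pi((1-\mu)s+\mu\langle x_i,d_k\rangle)|\ge\eta c_0-|s|.$$

Thus $\|\Delta_n\|\ge\eta c_0-2\sqrt{\lambda_k}$. On the other hand, $\|\Delta_n\|^2\le C\sqrt{\delta_n}$ by (12). For small $\delta_*$ we obtain $\lambda_k\ge c$ and $\|Xt_k\|\ge\lambda_k-\|X\|\|\Delta_n\|\ge c/2$. So there is no repair, and $\mathcal B_n$ has operator norm at most $C$.

Refitting the centres lowers the cost by $\sum_k\|Xt_k-\|t_k\|^2d_k\|^2/\|t_k\|^2$, and this is at most $\delta_n$. By (12), $\|t_k\|^2-\|s_k\|^2=O(\sqrt{\delta_n})$. Since $Xs_k=\|s_k\|^2d_k$,

$$X(t_k-s_k)=\big(Xt_k-\|t_k\|^2d_k\big)+\big(\|t_k\|^2-\|s_k\|^2\big)d_k=O(\sqrt{\delta_n}).$$

Now (11) gives $\|\Delta_n\|\le C\sqrt{\delta_n}$. The $k$th diagonal entries of $\Phi_n$ and $\Lambda_{n+1}$ are $\|Xt_k\|/\|t_k\|^2$ and $\|Xt_k\|^2/\|t_k\|^2$. They therefore differ from $1$ and $\lambda_k^n$ by $O(\sqrt{\delta_n})$.

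By (8),

$$\mu\big(\Pi_n(\Lambda_n^{-1}T_nG)-T_n\big)=\Pi_n\mathcal B_n\Delta_n=O(\sqrt{\delta_n}).$$

If $\mathcal C$ is the support of $t_k$, this says that $G_{\mathcal C}t_k-\lambda_k^nt_k=O(\sqrt{\delta_n})$. The Rayleigh quotient of $t_k$ is $\lambda_k^{n+1}$. By (13) it lies within $C\delta_n$ of an eigenvalue of $G_{\mathcal C}$, which is positive if $\delta_*$ is small. This proves (14).

Both $\Lambda_n$ and $\Lambda_{n+1}$ are thus within $C\sqrt{\delta_n}$ of the same diagonal matrix over $\mathcal E$. These matrices form a finite set. After a further reduction of $\delta_*$, consecutive quiet steps must select the same one. ■

The next lemma is a scalar form of Kurdyka's length estimate [15], with an error term. Uniform estimates of this type for gradient descent appear in [16].

**Lemma 4.** *Let $\mathcal V\subset\mathbb R$ be finite and non-empty, and let $0<p<1$. Suppose that a finite or infinite sequence $a_n$ in a bounded interval satisfies*

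$$a_n-a_{n+1}\ge b_n-\varepsilon_n,\qquad\operatorname{dist}(a_{n+1},\mathcal V)\le A(b_n+\varepsilon_n),$$

*with $b_n,\varepsilon_n\ge0$. Then $\sum b_n^p\le A'(1+\sum\varepsilon_n^p)$, where $A'$ depends only on $\mathcal V$, $p$, $A$ and the interval.*

*Proof:* Let $\psi(a)=\int_0^a\operatorname{dist}(z,\mathcal V)^{p-1}dz$. This function is increasing, and it grows by at most $2|\mathcal V|h^p/p$ over an interval of length $h$.

If $b_n>2\varepsilon_n$, then $h=a_n-a_{n+1}\ge b_n/2$, and all of $[a_{n+1},a_n]$ is within $(1+3A)h$ of $\mathcal V$. So $\psi$ falls by at least $(1+3A)^{p-1}(b_n/2)^p$. Otherwise $b_n\le2\varepsilon_n$ and $a_{n+1}\le a_n+\varepsilon_n$. In either case

$$\psi(a_n)-\psi(a_{n+1})\ge c_1b_n^p-c_2\varepsilon_n^p$$

for suitable constants $c_1,c_2>0$. Summation finishes the proof. ■

**Lemma 5.** *We have $\sum_n\delta_n^{1/4}\le C$. For each $\epsilon>0$, at most $C\log(2+1/\epsilon)$ steps have $\delta_n\ge\epsilon$.*

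*Proof:* Let $\mathcal V$ consist of the numbers $\|X\|^2-\sum_{k=1}^Ka_k$ with $a_k\in\mathcal E$. By (6) and (14), $\operatorname{dist}(f_{n+1},\mathcal V)\le C\delta_n$ for quiet steps. The same holds for the other steps with a larger $C$, since $f_n$ is bounded. Lemma 4 with $a_n=f_n$, $b_n=\delta_n$ and $\varepsilon_n=0$ gives the first claim.

The integral of $1/(\epsilon+\operatorname{dist}(z,\mathcal V))$ over $[0,\|X\|^2]$ is $O(\log(2+1/\epsilon))$. When $\delta_n\ge\epsilon$, its integral over $[f_{n+1},f_n]$ is at least $1/(C+2)$. This gives the second claim. ■

### D. Convergence

**Theorem 6.** *For every $X$, $K$ and $\eta$ there is a constant $C$ such that every run with admissible step sizes, under either rule and from any initial state, has the following properties.*

1. *At most $C$ steps involve a repair or change the pattern. In particular, from some time $n_0$ on there is no repair, and the pattern and the clusters $\mathcal C_1,\dots,\mathcal C_K$ are fixed.*

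2. *The states converge to a state $(D^\star,S^\star)$. For a given $k$, let $a_1>a_2>\cdots$ be those eigenvalues of $G_{\mathcal C_k}$ whose eigenspaces are not orthogonal to $s_k^{n_0}$. Then $d_k^\star$ and $s_k^\star/\sqrt{a_1}$ are left and right singular vectors of $X_{\mathcal C_k}$ for the singular value $\sqrt{a_1}>0$. If $a_1$ is the only such eigenvalue, then $s_k^n=s_k^\star$ for $n\ge n_0$. Otherwise there is an $A_k>0$, depending on the run, with*

$$\|s_k^n-s_k^\star\|=(A_k+o(1))\prod_{l=n_0}^{n-1}\left(1-\mu_l\Big(1-\frac{a_2}{a_1}\Big)\right).\tag{16}$$

3. *For each $\epsilon>0$, the cost falls by $\epsilon$ or more in at most $C\log(2+1/\epsilon)$ steps.*

Part 3 is contained in Lemma 5. At most $\|X\|^2/\delta_*$ steps are not quiet, and only these can involve a repair. For part 1 it therefore suffices to bound the number of pattern changes in an arbitrary finite interval of quiet steps.

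The cost cannot give this bound, because a feature with a tiny weight can move at a tiny gain. We instead remove the part of $S_n$ that does not drive the changing entries, and follow the *direction* of the remainder. The removed part is an unobservable subspace in the sense of the Hautus test [17]. Controlling the direction of a vanishing quantity by a homogeneous quotient is an idea familiar from the proof of the gradient conjecture [18]. The monotonicity used below resembles that of the truncated power method [19].

### E. Step 1: the reduced iteration

Fix a finite interval $\mathcal I$ of quiet steps. Let $\mathcal J$ be the set of positions $(k,i)$ that change sign in some step of $\mathcal I$, and assume $\mathcal J\neq\emptyset$. Let $\mathcal F$ be the set of positions that keep a fixed non-zero sign. All other entries are zero throughout. A column that contains a position of $\mathcal F$ contains no other position of $\mathcal F\cup\mathcal J$.

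Put $J_k=\{i:(k,i)\in\mathcal J\}$ and $H_k=\{i:(k,i)\in\mathcal F\cup\mathcal J\}$. Let $Z_k$ be the span of those eigenvectors of $G_{H_k}$ that vanish on $J_k$. We work in the space $\mathcal H$ of matrices supported in $\mathcal F\cup\mathcal J$, and define:

- $\mathcal Z\subset\mathcal H$, the matrices whose $k$th row lies in $Z_k$ for every $k$;
- $\Gamma$, the orthogonal projection of $\mathcal H$ onto $\mathcal Z^\perp$;
- $\mathcal A_n$, the self-adjoint operator on $\mathcal H$ given by $\mathcal B_n$ followed by restriction to $\mathcal F\cup\mathcal J$.

Any $Z\in\mathcal Z$ is supported in $\mathcal F$, so the restriction of $D_n^TD_nZ$ to $\mathcal F\cup\mathcal J$ is $Z$. Hence row $k$ of $\mathcal A_nZ$ is

$$(1-\mu_n)z_k+\mu_nG_{H_k}z_k/\lambda_k^n\in Z_k.$$

Thus $\mathcal A_n$ preserves $\mathcal Z$, as do $\Pi_n$ and the row scaling $\Phi_n$. All three are self-adjoint, so they commute with $\Gamma$. With $U_n=\Gamma S_n$ and $Y_n=\Gamma T_n$ we obtain the exact recursion

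$$Y_n=\Pi_n\mathcal A_nU_n,\qquad U_{n+1}=\Phi_nY_n.\tag{17}$$

The projection $\Gamma$ alters only entries in $\mathcal F$. On $\mathcal J$, the matrices $U_n$, $\mathcal A_nU_n$ and $Y_n$ therefore agree with $S_n$, $W_n$ and $T_n$. Also, $U_n$ and $Y_n$ have at most one non-zero entry per column. We claim that

$$\eta\|U_n\|^2\le\langle\mathcal A_nU_n,U_n\rangle\le\|Y_n\|\|U_n\|.\tag{18}$$

The left inequality follows from (8). For the right one, it suffices by Cauchy–Schwarz to show that column $i$ contributes at most $\|(Y_n)_i\|\|(U_n)_i\|$. If the column meets $\mathcal F$, then $Y_n$ and $\mathcal A_nU_n$ agree there. Otherwise it contributes zero or $su$, where $s$ is the current weight and $u$ the entry of $W_n$ in the same position. The definition of $P$ gives $su\le|s|\,\|(T_n)_i\|$, as required.

By (17) and (18), either all $U_n$ in the interval vanish or none does. The first alternative would give $\mathcal J=\emptyset$. We may thus put

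$$V_n=\frac{U_n}{\|U_n\|},\qquad V_n'=\frac{Y_n}{\|Y_n\|},\qquad E_n=V_n'-V_n,\qquad\theta_n=\frac{\|Y_n\|}{\|U_n\|}\in[\eta,C].$$

The matrix $E_n$ conforms to step $n$. By (14) and (17),

$$\Pi_n\mathcal A_nV_n=\theta_nV_n',\qquad V_{n+1}=V_n'+O(\sqrt{\delta_n}).\tag{19}$$

Since $\langle\mathcal A_nV_n,V_n'\rangle=\theta_n\ge\langle\mathcal A_nV_n,V_n\rangle$, Lemma 1 gives

$$\langle\mathcal A_nV_n',V_n'\rangle-\langle\mathcal A_nV_n,V_n\rangle=2\langle\mathcal A_nV_n,E_n\rangle+\langle\mathcal A_nE_n,E_n\rangle\ge c\|E_n\|^2.$$

Let $h(V)=\langle\bar\Lambda^{-1}VG,V\rangle$. For $V=V_n$ and $V=V_n'$, (8) and (15) show that

$$\langle\mathcal A_nV,V\rangle=1-\mu_n+\mu_nh(V)+O(\sqrt{\delta_n}).$$

The changing angles between the centres have dropped out of this expression. With (19), we obtain

$$h(V_{n+1})-h(V_n)\ge c\|E_n\|^2-C\sqrt{\delta_n}.\tag{20}$$

Next, $\Pi_n\mathcal A_nV_n'=\theta_nV_n'+O(\|E_n\|)$. By (8) and (15), $V_n'$ is therefore an eigenvector, up to an error $O(\|E_n\|+\sqrt{\delta_n})$, of the self-adjoint operator $V\mapsto\Pi_n(\bar\Lambda^{-1}VG)$ on the range of $\Pi_n$. Over all supports and all $\bar\Lambda$ there are finitely many such operators. Let $\mathcal V'$ be the union of their spectra. Then (13) and (19) give

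$$\operatorname{dist}(h(V_{n+1}),\mathcal V')\le C\big(\|E_n\|^2+\sqrt{\delta_n}\big).\tag{21}$$

By (20) and (21), Lemma 4 applies with $a_n=-h(V_n)$, $b_n=c\|E_n\|^2$, $\varepsilon_n=C\sqrt{\delta_n}$ and $p=1/2$. Together with Lemma 5 it yields

$$\sum_{n\in\mathcal I}\ell_n\le C,\qquad\text{where }\ \ell_n=\|E_n\|+\sqrt{\delta_n}.\tag{22}$$

### F. Step 2: counting the changes of pattern

Cut $\mathcal I$, from the left, into *rounds* and a remainder. A round is a shortest interval in which every position of $\mathcal J$ changes sign. In the remainder, some position of $\mathcal J$ does not change sign.

Let $L$ be the sum of $\ell_n$ over two consecutive rounds. We show that $L\ge c$. Let $V$, with rows $v_k^T$, be the matrix $V_n$ at their first step. By (19), every $V_n$ and $V_n'$ in these rounds equals $V+O(L)$. Each position of $\mathcal J$ has different signs in $V_n$ and $V_n'$ for some such $n$. Hence

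$$V_{ki}=O(L)\qquad\text{for }(k,i)\in\mathcal J.$$

Each $(k,i)\in\mathcal J$ changes sign at least twice, so it lies in the support of $T_n$ for some step $n$ of the two rounds. For that step, (19) gives $(\mathcal B_nV_n)_{ki}=\theta_n(V_n')_{ki}=O(L)$. Column $i$ of $V_n$ is supported in $\mathcal J$ and is therefore $O(L)$. From (7) we conclude that

$$(VG)_{ki}=O(L)\qquad\text{for }(k,i)\in\mathcal J.$$

For $(k,i)\in\mathcal F$, we use (19) at the first step and find

$$(VG)_{ki}=\tau_kV_{ki}+O(L),\qquad\tau_k=\lambda_k^n(\theta_n-1+\mu_n)/\mu_n,\qquad|\tau_k|\le C.$$

The three estimates combine to

$$\|G_{H_k}v_k-\tau_kv_k\|+\|v_k|_{J_k}\|\le CL.$$

By the definition of $Z_k$, the continuous function $\|G_{H_k}v-\tau v\|+\|v|_{J_k}\|$ has no zero on the compact set where $v\in Z_k^\perp$, $\|v\|=1$ and $|\tau|\le C$. As there are finitely many pairs $(H_k,J_k)$, it is at least $c$ there. Since $v_k\in Z_k^\perp$, we get $\|v_k\|\le CL$ for every $k$. But $\|V\|=1$, so $L\ge c$.

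By (22), the number of rounds is at most a constant $R=R(X,K,\eta)$. Let $N_m$ be the supremum of the number of pattern changes over all finite quiet intervals, in all runs, with $|\mathcal J|\le m$. Clearly $N_0=0$. At most $m-1$ positions change in the remainder, and the same is true of a round with its last step deleted. Thus

$$N_m\le R(N_{m-1}+1)+N_{m-1},$$

and $N_{KN}<(R+1)^{KN}$. This proves part 1.

### G. Step 3: convergence once the assignment is fixed

The recursion in this step is that of [1, Theorem 9], from which we extract the rate. Implied constants may now depend on the run. For $n\ge n_0$, (8) shows that $s_k^{n+1}$ is a positive multiple of

$$\big((1-\mu_n)\lambda_k^nI+\mu_nG_{\mathcal C_k}\big)s_k^n.$$

Write $s_k^{n_0}=\sum_jv_j$ with $v_j\neq0$ and $G_{\mathcal C_k}v_j=a_jv_j$. If there is one term, the row is constant by (6). Otherwise $s_k^n$ is a positive multiple of $v_1+\sum_{j\ge2}q_{j,n}v_j$, where

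$$q_{j,n}=\prod_{l=n_0}^{n-1}\left(1-\frac{\mu_l(a_1-a_j)}{(1-\mu_l)\lambda_k^l+\mu_la_1}\right).$$

By (6), $0<\lambda_k^l\le a_1$. So $q_{2,n}$ is positive and at most the product in (16), which decays geometrically. Also $q_{j,n}/q_{2,n}\to0$ for $j\ge3$. It follows that $a_1-\lambda_k^n=O(q_{2,n}^2)$. This is summable, so the ratio of $q_{2,n}$ to the product in (16) has a positive limit.

Finally, $\|s_k^n\|^2=\lambda_k^n$ gives

$$s_k^n=\frac{\sqrt{a_1}}{\|v_1\|}\big(v_1+q_{2,n}v_2\big)+o(q_{2,n}).$$

This proves (16) with $s_k^\star=\sqrt{a_1}\,v_1/\|v_1\|$. The centres $Xs_k^n/\lambda_k^n$ converge at least as fast, to $d_k^\star=Xs_k^\star/a_1$. The proof of Theorem 6 is complete. ■

### H. When the limit is a leading singular vector

Here we use the particular repair of Section II-A. The first result applies, for example, to word counts.

**Theorem 7.** *If $G$ and $S_0$ have non-negative entries, then in every run with admissible steps each $s_k^\star$ is a multiple of a leading right singular vector of $X_{\mathcal C_k}$. Under the half-line rule, all step sizes in $[\eta,1-\eta]$ are admissible for such data.*

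*Proof:* If $S_n\ge0$, then $\langle d_j,x_i\rangle\ge0$ and $\langle d_j,d_k\rangle\ge0$ for all indices. A feature that does not move receives a non-negative weight by (3). A feature that moves receives a positive weight by (10). Repair and normalisation preserve non-negativity, so $S_n\ge0$ for all $n$. Under the half-line rule this holds for any step sizes, and then $\kappa_n=0$.

The vector $s_k^{n_0}$ is strictly positive on $\mathcal C_k$. By the Perron–Frobenius theorem, $G_{\mathcal C_k}$ has a non-negative leading eigenvector. The two are not orthogonal, so $a_1$ is the largest eigenvalue. ■

For signed data, we show that the squared singular values of a cluster are algebraically conjugate. The algorithm's weights then cannot be orthogonal to the leading singular vector without lying in the kernel of $X$.

Let $M\ge2$. Fix the lengths $r_i=\|x_i\|$, and draw the directions of the features independently and uniformly. Fix a countable field $\mathbb F\subset\mathbb R$, and let $\mathbb F(X)$ be the field generated over it by the entries of $X$. Call a set of features *exceptional* if it consists of exactly two features of equal length.

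**Lemma 8.** *With probability one, the following holds for every non-empty set $\mathcal C$. The matrix $A_{\mathcal C}=X_{\mathcal C}X_{\mathcal C}^T$ has $m=\min(M,|\mathcal C|)$ positive eigenvalues, all simple, and no feature is orthogonal to any of their eigenvectors. Unless $\mathcal C$ is exceptional, the monic polynomial $p_{\mathcal C}$ with these $m$ roots is irreducible over $\mathbb F(X)$.*

*Proof:* The coefficients of $p_{\mathcal C}$ lie in $\mathbb F(X)$, since it is the characteristic polynomial of $A_{\mathcal C}$ divided by a power of the variable. We use induction on $|\mathcal C|$. Singletons are immediate.

Otherwise, choose any $i\in\mathcal C$ and condition on all other features. By induction, $A_{\mathcal C\setminus i}$ has exactly $m$ distinct eigenvalues $b_1>\dots>b_m\ge0$, and the positive ones are simple. Write $x_i=\sum_j\xi_jw_j$, with $\xi_j>0$ and unit vectors $w_j$ in the corresponding eigenspaces. Condition also on the $w_j$. Then $(\xi_1,\dots,\xi_{m-1})$ has a density.

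The matrix $A_{\mathcal C}$ acts as $\operatorname{diag}(b_j)+\xi\xi^T$ on the span of the $w_j$, and as zero on its orthogonal complement. The characteristic polynomial $p$ of this rank-one update satisfies the classical relation (see [20])

$$p(b_j)=-\xi_j^2\prod_{l\ne j}(b_j-b_l).\tag{23}$$

These values alternate in sign, so the roots obey $z_1>b_1>z_2>\dots>z_m>b_m$. They are simple and positive, and $p=p_{\mathcal C}$. If an eigenvector for $z_l$ were orthogonal to $x_i$, then $z_l$ would equal some $b_j$, which is impossible. Features outside $\mathcal C$ are independent of $A_{\mathcal C}$, so almost surely they are not orthogonal to these eigenvectors either.

Let $\mathbb E$ be the countable field generated over $\mathbb F$ by $r_i$, the $b_j$, and the coordinates of the $w_j$ and of the other features. Then $\mathbb F(X)\subset\mathbb E(\xi)$. Almost surely $\xi_1,\dots,\xi_{m-1}$ are algebraically independent over $\mathbb E$. By (23) and the trace formula,

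$$\xi_j^2=c_j\prod_l(b_j-z_l)\quad(0\ne c_j\in\mathbb E),\qquad\sum_lz_l=r_i^2+\sum_jb_j\in\mathbb E.$$

Hence $\mathbb L=\mathbb E(z_1,\dots,z_m)$ is a field of rational functions in any $m-1$ of the $z_l$. Every permutation of the $z_l$ defines an automorphism of $\mathbb L$ that fixes $\mathbb E$ and each $\xi_j^2$.

Regard the $m^2$ factors $b_j-z_l$ as polynomials of degree one in $z_1,\dots,z_{m-1}$. For $m\ge3$, no two are proportional. For $m=2$, their zeros are $b_1$, $b_2$, $b_1+r_i^2$ and $b_2+r_i^2$, which are distinct unless $b_1-b_2=r_i^2$. If $|\mathcal C|=2$, this equality means that $\mathcal C$ is exceptional. If $M=2<|\mathcal C|$, it has probability zero, because $b_1-b_2=|\sum_{l\in\mathcal C\setminus i}x_l^2|$ when features are read as complex numbers.

Outside the exceptional case, unique factorisation now shows that no non-empty product of distinct $\xi_j^2$ is a square in $\mathbb L$. The multiquadratic extension $\mathbb L(\xi)$ therefore has degree $2^m$, and the square-free monomials in the $\xi_j$ form a basis. Each permutation of the $z_l$ thus extends to an automorphism that fixes every $\xi_j$, and hence fixes $\mathbb F(X)$. The roots of $p_{\mathcal C}$ are conjugate over $\mathbb F(X)$, which proves irreducibility. ■

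**Theorem 9.** *With probability one, the following holds simultaneously for all runs with admissible steps whose step sizes and initial weights, before normalisation, lie in $\mathbb F(X)$.*

1. *For each non-exceptional final cluster, $s_k^\star$ is a multiple of the leading right singular vector of $X_{\mathcal C_k}$. If such a cluster is not a singleton, (16) holds with $a_2/a_1=\sigma_2^2/\sigma_1^2$, where $\sigma_1>\sigma_2$ are its two largest singular values.*
2. *If no final cluster is exceptional, then $(D^\star,S^\star)$ is a local minimiser of the cost over $\mathbb R^{M\times K}\times\mathcal S$.*

*For Lebesgue almost every $X\in\mathbb R^{M\times N}$, both conclusions hold and there are no exceptional sets.*

*Proof:* We first show by induction that each row of $S_n$ is a real multiple of a vector over $\mathbb F(X)$. Suppose that $s_k=c_ky_k$ with $y_k\in\mathbb F(X)^N$. Then $\lambda_k=\|Xy_k\|^2/\|y_k\|^2$ and $DS=\sum_kXy_ky_k^T/\|y_k\|^2$ are defined over $\mathbb F(X)$. Row $k$ of $W_n$ is

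$$c_k\big(y_k+\mu(X-DS)^TXy_k/\lambda_k\big),$$

which has the required form. Thresholding, repair and normalisation preserve this form.

At time $n_0$, the vector $Xy_k$ is non-zero, is defined over $\mathbb F(X)$, and lies in the range of $A_{\mathcal C_k}$. Its minimal polynomial with respect to $A_{\mathcal C_k}$ is a non-constant divisor of $p_{\mathcal C_k}$ over $\mathbb F(X)$. By Lemma 8, it equals $p_{\mathcal C_k}$. So $s_k^{n_0}$ has a non-zero component along every right singular vector with positive singular value, and part 1 follows from Theorem 6.

For $i\in\mathcal C_k$, the limiting weight $\langle d_k^\star,x_i\rangle$ is non-zero by Lemma 8. Every $S\in\mathcal S$ near $S^\star$ therefore keeps these features in their clusters, where the limit is already a best rank-one approximation.

A feature that is unassigned from time $n_0$ on has $\pi(\langle d_k^\star,x_i\rangle)=0$ for all $k$. By Lemma 8, this requires the half-line rule and $\langle d_k^\star,x_i\rangle<0$ for all $k$. For $D$ near $D^\star$, a positive weight can then only raise its cost. This proves part 2.

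The last statement follows by integrating over the lengths, which are distinct almost everywhere. ■

With $\mathbb F=\mathbb Q$, one null set serves for all rational starts and steps, even if they are chosen after seeing the data. Any real start and step sequence fixed in advance is covered by taking $\mathbb F$ to be the field they generate.

## IV. Sharpness of the results

### A. Larger step sizes

**Theorem 10.** *Let $1/2<\mu<2$ and $K=2$. There is a non-empty open set of planar data sets and initial weights, containing data sets with unit columns, on which the algorithm with constant step $\mu$ moves a feature in every iteration, under either rule. Neither $S_n$ nor $D_nS_n$ converges, and the residual does not tend to zero. For $1<\mu<2$, the set can be chosen to contain non-negative data.*

*Proof:* Choose $\kappa\in[0,1)$ with $\mu\kappa<1<\mu(1+\kappa)$, taking $\kappa=0$ if $\mu>1$. Let $p_1,p_2$ be unit vectors with $\langle p_1,p_2\rangle=-\kappa$, taking the coordinate vectors if $\kappa=0$. Let $p_0$ be their unit bisector, and put

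$$a=\langle p_0,p_1\rangle=\langle p_0,p_2\rangle>0,\qquad\bar s=\frac{\mu a}{1-\mu\kappa}.$$

The data consist of one feature $x_0$ within $1/m$ of $p_0$ and, for $k=1,2$, a group of $m$ features within $1/m$ of $p_k$. We choose $\epsilon$ small and then $m$ large. Here $O(\cdot)$ depends only on $\mu$ and $\kappa$, and $o(1)$ is uniform as $m\to\infty$.

Let $\mathcal T$ be the set of unnormalised weight matrices with two properties:

- group $k$ lies in row $k$, with weights within $\epsilon$ of 1 and of each other;
- $x_0$ lies in either row, with weight within $\sqrt\epsilon$ of $\bar s$.

This set has non-empty interior in $\mathcal S$. We show that (2) followed by (3) maps $\mathcal T$ into itself and moves $x_0$.

In (2), $d_k=p_k+o(1)$, and row $k$ is multiplied by $1/\bar t+o(1)$. Here $\bar t=\sum t_i^2/\sum t_i$, with sums over group $k$, lies between the extreme weights of the group. The normalised group weights $s_i$ are thus within $\epsilon/(1-\epsilon)+o(1)$ of 1 and of each other. The weight $s$ of $x_0$ satisfies $|s-\bar s|\le\sqrt\epsilon+O(\epsilon)+o(1)$.

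In $W$, a group feature has the entry $1+(1-\mu)(s_i-1)+o(1)$ in its own row and $O(\epsilon)+o(1)$ in the other. It stays where it is. Since $|1-\mu|<1$, the first property is restored.

By the formulas in (9), the entries of $x_0$ in its own row and in the other row are

$$u=\big(2-\mu(1+\kappa)\big)\bar s+O(\sqrt\epsilon)+o(1),\qquad t=\bar s+\mu\kappa(s-\bar s)+o(1).$$

As $1<\mu(1+\kappa)<3$, we have $|u|<t$, so $x_0$ moves. As $\mu\kappa<1$, we have $|t-\bar s|\le\sqrt\epsilon$.

The approximation to $x_0$ therefore alternates for ever between small neighbourhoods of $\bar sp_1$ and $\bar sp_2$. These are separated from each other and from $x_0$. ■

The construction also shows that the level $\mu(1+\kappa)=1$ in (4), and the upper limit 1 in Theorem 7, cannot be raised.

### B. Limits that are not leading

Take $K=1$, two unit features with $\langle x_1,x_2\rangle=-1/2$, and weights $(1/2,1/2)$. This state is fixed and has cost $3/2$. Its weight vector belongs to the eigenvalue $1/2$ of $G$, whereas the largest eigenvalue is $3/2$.

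Thus the non-orthogonality hypothesis of [1, Theorem 9] cannot simply be omitted, as it is in [1, Theorem 8]. Equal weights behave in the same way at every obtuse angle, so the exception in our Theorem 9 is necessary.

### C. The time of the last change

Theorem 6 bounds the number of changes, and no such uniform bound exists for $n_0$. Take $x_1=x_4=e_1$, $x_2=x_3=e_2$, a constant step $\mu\le1/2$, and initial rows proportional to $(1,\epsilon,\epsilon,0)$ and $(0,0,0,1)$, with $\epsilon>0$.

If the pattern never changed, the first row would converge to $(0,1,1,0)$. The two entries of $x_1$ in $W_n$ would then tend to $0$ and $\mu$, which forces a move. By (10), no other feature can move first. For each fixed $n$, however, the entries of $x_1$ tend to $1$ and $0$ as $\epsilon\to0$. So the move can come arbitrarily late.

## V. Conclusions

The gradient form of directional clustering converges on all inputs for constant step sizes up to 1/2, and this threshold is exact. In that range it makes boundedly many reassignments and then acts as a shifted power iteration on each cluster. The limit consists of leading singular vectors in the non-negative and generic settings of Theorems 7 and 9.

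Our bound on the number of reassignments depends on the data and is not claimed to be polynomial. We do not know whether a bound in terms of $N$ and $\eta$ alone exists. The results do not cover the variant of [1] that updates the weights with the pseudo-inverse of $D$, and they do not assert that the final partition is globally optimal.
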